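# FINITE CONVERGENCE OF THE DUAL FOREST ITERATION METHOD BY CYCLIC MONOTONICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of Qi's theorem that, in the nondegenerate case, the dual forest iteration method solves the stochastic transportation problem in finitely many steps. If a forest recurred, adding the tangent inequalities for the primal cost around the resulting loop would give $0>0$. The proof needs no dual objective function and no uniqueness result for the solutions belonging to a forest. The setting is Qi's: the demand distributions are continuous, the one-dimensional steps are taken to be solvable, and the delivery to a destination changes only when its price does. We also give a sufficient condition for solvability and show that the last convention cannot simply be dropped.

## 1. INTRODUCTION

The dual forest iteration method for the stochastic transportation problem (STP) was introduced by Qi [4] as a counterpart of his primal method [5]. The main result of [4], Theorem 8.1, is its finite convergence under a nondegeneracy assumption.

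The proof in [4] begins by forming a dual problem. It then shows that each dual forest has a well-defined dual value (Theorem 3.1). This requires a tree-by-tree proof that the prices are unique, followed by an integral calculation, since the deliveries need not be unique. Next, the increase in the dual value is estimated in two cases (Lemmas 5.1 and 6.1), and a third case is reduced to these. The optimality criterion is quoted from [5].

A monotone objective value is also the usual tool for related methods, such as the active-set methods of Goldfarb and Idnani [3] and of Forsgren, Gill and Wong [2], and the recent primal forest method of Agazzotti, Chambolle and Royer [1]. Schmelzer and Stoll [7, Propositions 2.2, 4.3 and 5.2] give a concise version for strictly convex quadratic programs. It again combines a uniqueness result with an ascent formula.

Here both ingredients are replaced by one summation. Two consecutive states of the method satisfy a simple sign condition. Two basic states on the same forest satisfy it trivially. A repeated forest would therefore give a closed loop on which the condition holds throughout, and convexity forbids such a loop if the prices of the destinations vary along it.

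Adding tangent inequalities around a loop is the classical proof that the gradient of a convex function is cyclically monotone (Rockafellar [6, Section 24]). The tangent inequality is also used in [4, Lemma 5.1], and the algorithm is entirely Qi's. Our contribution is the way in which the loop is closed and used.

Section 2 states the problem and the tangent inequality. Section 3 describes the algorithm, and Section 4 proves the theorem. Section 5 contains remarks which are not needed for the proof.

## 2. THE STP AND ITS REDUCED COSTS

Consider the bipartite graph whose nodes are the rows $i=1,\dots,m$ and the columns $j=1,\dots,n+1$. We call the dummy column $n+1$ the *root*. Row $i$ has supply $a_i>0$, and arc $(i,j)$ has cost $c_{ij}$, with $c_{i,n+1}=0$.

A *flow* is a real array $x=(x_{ij})$ with row sums $a_i$. Its entries may be negative. Its column sums $w_j(x)$ are the *deliveries*. The STP is to minimize

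$$Z(x)=c\cdot x+\sum_{j=1}^{n}\varphi_j(w_j(x)) \tag{2.1}$$

over all flows $x\ge0$. Here $\varphi_j$ is the expected cost of shortage and excess at $j$, and

$$\varphi_j'=-q_j^++(q_j^++q_j^-)F_j ,$$

where $q_j^\pm\ge0$ and the demand distribution function $F_j$ is continuous. We use only that $\varphi_j$ is convex and continuously differentiable. Put $\varphi_{n+1}=0$.

**Definition 2.1.** A *state* consists of a forest $f$, a flow $x$ vanishing outside $f$, and prices $u,v$ such that

$$v_j=-\varphi_j'(w_j(x)),\qquad r_{ij}:=c_{ij}-u_i-v_j\ge0\qquad\text{for all } i,j.$$

Isolated nodes count as trees of $f$. The state is *basic* if the *reduced costs* $r_{ij}$ vanish on $f$. ▪

Basic states are the basic dual forest solutions of [4], and their forests are the dual forests.

**Lemma 2.1.** *For any state $(f,x,u,v)$ and any flow $y$,*

$$Z(y)-Z(x)\ \ge\ r\cdot(y-x). \tag{2.2}$$

*The inequality is strict if $-\varphi_j'(w_j(y))\ne v_j$ for some $j$.* ▪

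**Proof.** Let $\psi_j(s)=\varphi_j(s)+v_js$. Since $x$ and $y$ have the same row sums, the left side minus the right side is $\sum_j[\psi_j(w_j(y))-\psi_j(w_j(x))]$. The convex function $\psi_j$ is minimized exactly where $-\varphi_j'=v_j$, and $w_j(x)$ is such a point. ▪

## 3. THE DUAL FOREST ITERATION METHOD

This section restates the operations of [4, Sections 4–8]. To *send* $\delta$ along a path or cycle means to add $\delta$ to $x$ on the arcs traversed from row to column, and to subtract it on the other arcs traversed.

Take a state and an arc $e=(k,l)$ in the tree of the root, with $x_e\le0$. Let $T$ be the part of that tree which is cut off from the root when $e$ is deleted. Then $T$ contains a column, since otherwise $T=\{k\}$ and $x_e=a_k>0$. Put $\sigma=1$ if $l\in T$, and $\sigma=-1$ if $k\in T$. These are Cases I and II of [4].

A *shift of length* $\alpha>0$ adds $\sigma\alpha$ to $u_i$ and subtracts $\sigma\alpha$ from $v_j$, for the rows and columns in $T$. For each column $j\in T$, a new delivery is found from $-\varphi_j'(w_j)=v_j$, and the change in delivery is sent along the tree path from the root to $j$. A shift of length zero changes nothing. This agrees with [4, Section 5], where deliveries and flows are treated as functions of $\alpha$.

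A shift raises $r_e$ by $\alpha$ and changes no other reduced cost on $f$. The only reduced costs that fall are those of the *opposing* arcs, which cross between $T$ and its complement in the direction opposite to $e$. These fall by $\alpha$. Let $D$ be their minimum before the shift, with $D=\infty$ if there are none. The length is chosen so that

$$\alpha\le D\quad\text{and}\quad x_e^{\mathrm{new}}\le0,\qquad\text{with equality in at least one.} \tag{3.1}$$

In [4] one tries $\alpha=D$ and, if this makes $x_e$ positive, solves $x_e=0$ for $\alpha$ instead. As there, we presuppose that the shift can be carried out (see Section 5). One of the following operations then applies.

- *Splitting.* If $x_e=0$, delete $e$ from $f$.
- *Connecting.* If an opposing arc of zero reduced cost joins $T$ to another tree, insert it.
- *Pivoting.* If an opposing arc of zero reduced cost has both ends in the tree of the root, insert it. Send $-x_e$ around the resulting cycle, traversing $e$ from $k$ to $l$, and delete $e$.

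Shifts and these three operations take states to states. To *remove* $e$, perform a shift followed by an applicable operation, and repeat with the updated $T$ until $e$ is deleted. This process is finite because connecting reduces the number of trees.

**Algorithm 3.1** (Algorithm 8.1 of [4]).

1. Take any basic state.
2. If $x\ge0$, stop. Otherwise choose any arc $e=(k,l)$ with $x_e<0$.
3. If $e$ is in the tree of the root, remove $e$. Otherwise (Case III of [4]) insert $d=(k,n+1)$, remove $e$, and then remove $d$. Return to Step 2. ▪

The removal of $d$ is legitimate. Indeed, $x_d$ starts at zero, and every amount sent while removing $e$ is nonnegative and leaves $k$ through $e$. It can therefore use $d$ only from the root to $k$, so $x_d\le0$. Step 3 ends in a basic state, since only $e$ and $d$ can have nonzero reduced cost while in the forest.

The degenerate connecting operations of [4, Section 4] insert further arcs of zero reduced cost between different trees. We allow these at any time in Step 3. They reduce the number of trees and leave $x,u,v$ unchanged.

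**Nondegeneracy assumption.** The shift preceding each pivoting operation has positive length. ▪

This length is the number called $C$ in [4], where it is assumed that $C=0$ never occurs.

## 4. FINITE CONVERGENCE

**Theorem 4.1** (Theorem 8.1 of [4]). *Consider any run of Algorithm 3.1, with shifts carried out as in Section 3. Under the nondegeneracy assumption, no forest occurs twice at Step 2, and the run stops after finitely many operations at an optimal solution of the STP.* ▪

**Proof.** Every execution of Step 3 contains a shift of positive length. Otherwise $x_e$ would stay negative until $e$ was deleted by pivoting after a shift of length zero. A shift of positive length changes $v$, since $T$ contains a column.

Suppose that two visits to Step 2 have the same forest. Number all the states from the first visit to the second by $t=1,\dots,N$, and close the loop by letting index $0$ mean $N$. We claim that

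$$(r^{t-1}-r^t)\cdot x^t\ \ge\ 0,\qquad t=1,\dots,N. \tag{4.1}$$

For $t=1$, both $r^N$ and $r^1$ vanish on the forest carrying $x^1$. If state $t>1$ results from a shift of length $\alpha$ for an arc $e$, the left side is $-\alpha x^t_e$, which is nonnegative by (3.1). All other operations leave $r$ unchanged. This proves (4.1).

Now add the inequalities (2.2) around the loop. At least one is strict, because $v$ changes. Hence

$$0=\sum_{t=1}^N\big(Z(x^t)-Z(x^{t-1})\big)>\sum_{t=1}^N r^{t-1}\cdot(x^t-x^{t-1})=\sum_{t=1}^N(r^{t-1}-r^t)\cdot x^t\ge0,$$

a contradiction.

There are finitely many forests, so the run stops at a basic state with $x\ge0$. In that state $r\cdot x=0$, and (2.2) gives $Z(y)-Z(x)\ge r\cdot y\ge0$ for every flow $y\ge0$. ▪

## 5. REMARKS

**Dual values.** The ascent and lower-bound properties in [4] follow from the same two inequalities. The dual objective used there is

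$$G=\sum_i a_iu_i+\sum_j\big(w_jv_j+\varphi_j(w_j)\big)=Z(x)-r\cdot x .$$

For consecutive states, (2.2) and (4.1) give $G^t-G^{t-1}\ge(r^{t-1}-r^t)\cdot x^t\ge0$, and the first inequality is strict when $v$ changes. Also, (2.2) gives $G\le Z(y)$ for every flow $y\ge0$.

**Existence of shifts.** A shift satisfying (3.1) exists whenever, for each column $j\in T$, the function $\varphi_j'$ takes its current value only at the current delivery $w_j$. In particular, it always exists if all the $\varphi_j$ are strictly convex.

To see this, put $h_j(s)=\sigma\big(\varphi_j'(w_j+\sigma s)-\varphi_j'(w_j)\big)$ for the columns $j\in T$. These functions are continuous and nondecreasing, and vanish at zero. Changing the deliveries by $\sigma s_j$ raises $x_e$ by $\sum_j s_j$. Maximize $\sum_j s_j$ over the nonempty compact set of pairs $(\alpha,s)$ with

$$s_j\ge0,\qquad h_j(s_j)=\alpha\quad(j\in T),\qquad \alpha\le D,\qquad \sum_j s_j\le-x_e .$$

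Suppose that the last two inequalities are both strict at a maximizer. If some $h_j$ is constant just to the right of $s_j$, we can increase that $s_j$. If none is, the intermediate value theorem lets us increase $\alpha$ and all the $s_j$ slightly. Both cases contradict maximality, so (3.1) holds. Finally, the hypothesis ensures that $\alpha=0$ implies $s=0$.

**Shifts of length zero.** If $F_j$ is constant on an interval, one might let $w_j$ move freely in that interval without changing its price. With this extra freedom the theorem would be false, as the following example shows.

Take $m=3$, $n=5$, $a_i=1$, $q_j^+=1$, $q_j^-=0$, and demands uniform on $[10,11]$. Then $\varphi_j'=-1$ on $(-\infty,10]$. For $j\le5$, let $c_{ij}=0$ on the seven arcs in Table 1 and $c_{ij}=1$ elsewhere, and put $u_i=-1$, $v_j=1$. Exactly these seven arcs have zero reduced cost. They form a tree not containing the root, and $C=0$ never occurs.

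Table 1. Flows (a dot marks an arc outside the forest)

| | (1,1) | (1,5) | (2,2) | (2,5) | (3,3) | (3,4) | (3,5) |
|---|---|---|---|---|---|---|---|
| Start | 2 | −1 | 1 | 0 | −1 | · | 2 |
| Iteration 1 | 1 | · | 2 | −1 | −1 | 0 | 2 |
| Iteration 2 | 1 | 0 | 2 | −1 | · | −1 | 2 |

In iteration 1, choose $e=(1,5)$ and connect $(3,4)$. Raise $w_2$ by one and split $e$, then lower $w_1$ by one and split $d$. In iteration 2, choose $e=(3,3)$ and connect $(1,5)$. Raise $w_3$ by one and split $e$, then lower $w_4$ by one and split $d$.

The result is the starting state with rows 1 and 2, columns 1 and 2, and columns 3 and 4 interchanged. Two more iterations therefore return to the start. Thus the convention on shifts of length zero, which is implicit in [4], cannot simply be omitted. For shifts of positive length, Theorem 4.1 allows any choice of deliveries consistent with (3.1).

## REFERENCES

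1. G. Agazzotti, A. Chambolle and C.W. Royer. A network simplex framework for discrete unbalanced optimal transport. arXiv:2610.13847, 2026.
2. A. Forsgren, P.E. Gill and E. Wong. Primal and dual active-set methods for convex quadratic programming. *Mathematical Programming* 159(2016)469–508.
3. D. Goldfarb and A. Idnani. A numerically stable dual method for solving strictly convex quadratic programs. *Mathematical Programming* 27(1983)1–33.
4. L. Qi. The dual forest iteration method for the stochastic transportation problem. Working Paper WP-84-59, International Institute for Applied Systems Analysis, Laxenburg, Austria, 1984.
5. L. Qi. Forest iteration method for stochastic transportation problem. *Mathematical Programming Study* 25(1985)142–163.
6. R.T. Rockafellar. *Convex Analysis.* Princeton University Press, Princeton, NJ, 1970.
7. T. Schmelzer and M. Stoll. Goldfarb–Idnani revisited: invariants, certificates, and the limits of guessing. arXiv:2608.30933, 2026.
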